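\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pdet}{{\det}'}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dev}{dev}

\title{Global Convergence to the Symmetric Fixed Point in\\ Deep Batch-Normalized Networks With Sigmoidal Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

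\begin{document}
\maketitle

\begin{abstract}
The mean-field theory of batch normalization rests on an unproved assumption: that the covariance of a batch converges, with depth, to the fixed point at which all samples are equidistant. Yang et al.\ (2019) proved this for the identity activation and reported it from simulations for tanh, sigmoid, ReLU and leaky ReLU. In this paper, we decide the question for these four activations at every sufficiently large batch size. For tanh, sigmoid and a general class of sigmoidal functions, the symmetric fixed point attracts every nondegenerate batch exponentially fast. The required batch size does not depend on the data, however ill-conditioned they are. For ReLU and leaky ReLU the same statement is false. The proof carries the Hermite analysis of the scalar kernel map over to a matrix recursion in which all samples share one random normalizer. We show that the isometry gap drives this recursion into a region where the normalizer is nearly constant, and that the kernel map then separates every remaining sample.
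\end{abstract}

\section{Introduction}
Batch normalization \citep{ioffe} is a standard component of deep neural networks. Its effect on representations is hard to analyze because the image of one input depends on all other inputs in the batch.

Mean-field theory offers a way in. At infinite width, the covariance matrix of a batch evolves deterministically across layers. \citet{yang} derived this recursion, computed its permutation-symmetric fixed point, which they call BSB1, and deduced that gradients explode with depth. Their conclusions depend on their Assumption~1, that the recursion converges to this fixed point. They prove it for the identity activation, and support it by simulations for ReLU, leaky ReLU, tanh and sigmoid.

This leaves a basic question open: \emph{Does a deep batch-normalized network with a nonlinear activation drive every nondegenerate batch to the symmetric fixed point?} Linearization cannot answer it, since a real batch does not start near that point.

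For networks that process inputs separately, \citet{jh} answered the analogous question. Their key observation is that in the Hermite basis the kernel map is a power series with nonnegative coefficients, which yields contraction estimates far from the fixed point. They point out that the global question for batch normalization is unresolved, but their analysis covers only normalizations that act on one sample at a time. We show how to use their observation when the samples are coupled.

\textbf{Contributions:}
\begin{itemize}
\item We prove global exponential convergence to the symmetric fixed point for sigmoidal activations, including tanh at any gain and the logistic sigmoid, for all large batch sizes. The model includes both recentering and rescaling.
\item We bound the depth needed for approximate orthogonality by a linear function of the initial isometry gap, with constants independent of the batch size.
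\item We show that global convergence fails for ReLU and leaky ReLU at all large batch sizes.
\end{itemize}

\section{Related works}
Signal propagation in wide random networks was studied by \citet{poole} and \citet{schoenholz}, and the Hermite form of the kernel map appears in \citet{daniely}. \citet{agarwal} used it to show that depth improves the smallest eigenvalue of a kernel matrix. \citet{jdb-iso} proved global convergence for centered activations and studied the isometry gap, which we use as a potential. \citet{jh} treated general activations. In these works, each entry of the kernel evolves by a recursion involving only two inputs.

For batch normalization, \citet{yang} give the local theory for general activations and the global theory for the identity. \citet{daneshmand} and \citet{meterez} prove orthogonalization for linear networks with rescaling only; the latter work also uses the isometry gap. \citet{jdb-bridge} allow nonlinear activations but assume an ergodicity property of the layer dynamics. \citet{nachum} study ReLU with recentering and no rescaling. They observe that one sample escapes from the rest, explain this in a simplified model, and leave the full normalization untreated. Our counterexample in Section~\ref{sec:relu} shows that their effect survives rescaling. We are not aware of a published proof of global convergence of the batch-normalized recursion for a nonlinear activation.

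\section{Preliminaries}
We consider a batch of $B\ge4$ inputs. Write $\one$ for the all-ones vector, $G=I-\one\one^\top/B$ for the centering projection, and $n=B-1$. The symbol $\avg$ denotes an average over batch indices, and $\pdet$ is the determinant of a linear map restricted to $\one^\perp$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. Scalar functions act on vectors entrywise, and $N$ is a standard normal variable.

\begin{definition}
A smooth function $\phi$ is \emph{sigmoidal} if it is odd, bounded, strictly concave on $(0,\infty)$, and for some constant $A_\phi$,
\[
\phi'(x)\ge e^{-A_\phi(1+x^2)},\qquad (1+|x|)\,\phi'(x)+(1+x^2)\,|\phi''(x)|\le A_\phi .
\]
\end{definition}

Examples are $\tanh(\gamma x)$, $\operatorname{erf}(\gamma x)$ and $\arctan(\gamma x)$ for every $\gamma>0$. Adding a constant to an odd activation only adds a fixed multiple of $\one\one^\top$ to the kernel, which the next centering removes. Our results therefore also cover the logistic sigmoid $\frac12+\frac12\tanh(x/2)$.

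\section{The mean-field regime with batch normalization}
Let $\Sigma_0$ be the Gram matrix of the inputs. At infinite width, the covariance of the preactivations follows the recursion \citep[Eq.~8]{yang}
\begin{equation}\label{eq:rec}
\Sigma_{\ell+1}=\E\,\phi(u)\phi(u)^\top,\qquad u=\frac{\sqrt B\,Gh}{\|Gh\|},\qquad h\sim\mathcal N(0,\Sigma_\ell).
\end{equation}
The right side depends only on $C_\ell=B\,G\Sigma_\ell G/\tr(G\Sigma_\ell G)$, which we call the kernel sequence.

\begin{definition}
For $C\succeq0$ with $\tr C=B$, let $h\sim\mathcal N(0,C)$, $S=\|h\|^2/B$ and $u=h/\sqrt S$. The \emph{batch kernel map} $\K$ is given by
\[
K(C)=\E\,\phi(u)\phi(u)^\top,\qquad \mu(C)=\tfrac1B\tr\big(GK(C)G\big),\qquad \K(C)=\frac{GK(C)G}{\mu(C)} .
\]
We call $C$ \emph{nondegenerate}, and write $C\in\cC$, if its null space is exactly $\R\one$.
\end{definition}

Thus $\Sigma_{\ell+1}=K(C_\ell)$ and $C_{\ell+1}=\K(C_\ell)$, and $C_0\in\cC$ exactly when the inputs are affinely independent. By permutation symmetry, $C^*=\frac Bn G$ is a fixed point of $\K$. The matrix $\Sigma^*=K(C^*)$ is the BSB1 fixed point of \eqref{eq:rec}.

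We use two measures of distance from $C^*$:
\[
\Gamma(C)=\log\frac Bn-\frac1n\log\pdet C,\qquad \dev(C)=\avg_i|C_{ii}-1|+\avg_{i,j}C_{ij}^2 .
\]
The first is the isometry gap. It is finite on $\cC$ and nonnegative by the AM--GM inequality. The second controls the normalizer, because $\E S=1$ and $\Var S=2\avg_{i,j}C_{ij}^2$.

\section{Conditional Hermite expansion of activation functions}
Let $v(q)=\E\phi(\sqrt qN)^2$. For standard normal $X,Y$ with correlation $\rho$, the scalar kernel map at variance $q$ is
\[
\kappa_q(\rho)=\E\,\phi(\sqrt qX)\phi(\sqrt qY)/v(q),\qquad \kappa=\kappa_1 .
\]
By Mehler's formula, $\kappa_q$ is a power series whose coefficients are normalized squared Hermite coefficients. For sigmoidal $\phi$ we have $\kappa_q(0)=0$ and $\kappa_q'(0)<1$. As in \citet{jh}, moving all the nonlinear weight to degree two gives
\begin{equation}\label{eq:jh}
\frac{1-\kappa_q(\rho)}{1-\rho}\ge1+(1-\kappa_q'(0))\,\rho,\qquad 0\le\rho<1 .
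\end{equation}

The normalizer $S$ prevents a direct use of this formula. We therefore expand in only part of the randomness. Let $h=m+w$, where $m$ and $w$ are independent centered Gaussian vectors and $w$ has covariance $W$. Conditionally on $m$, expand a function in Hermite polynomials of $w$, and let $\cR$ multiply its component of degree $k$ by $(k+1)^{-1/2}$. The operator $\cR$ is a contraction on $L^2$. The next lemma is a standard Gaussian variance identity \citep[see, e.g.,][]{houdre}.

\begin{lemma}\label{lem:hermite}
If $f:\R^B\to\R$ is smooth with bounded gradient, and possibly depends on $m$, then
\[
\Var(f(h)\mid m)=\E\big[\|W^{1/2}\cR\nabla f(h)\|^2\mid m\big].
\]
\end{lemma}

For a function of one coordinate, the lemma identifies the factor by which the layer amplifies the conditional variance. We need three bounds on this factor.

\begin{corollary}\label{cor:hermite}
Let $f:\R\to\R$ be smooth and odd with bounded derivative, possibly depending on $m$, and let $\Lambda=\E(\cR f'(h_i))^2$.
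\begin{enumerate}
\item $\Lambda\ge\E\big(\E[f'(h_i)\mid m]^2\big)$.
\item $\Lambda\ge\E\,(f^2/x)'(h_i)$.
\item If $f=\phi$, $W_{ii}>0$, $q=\E h_i^2$ and $\rho=1-W_{ii}/q$, then $\Lambda\ge\frac{v(q)}q\big(1+(1-\kappa_q'(0))\rho\big)$.
\end{enumerate}
\end{corollary}

All proofs are in Section~\ref{sec:proofs}.

\section{Convergence of the batch kernel with sigmoidal activations}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\phi$ be sigmoidal, $\alpha\in(\kappa'(0),1)$ and $\delta>0$. There are $B_0$ and $A$, depending only on $\phi,\alpha,\delta$, such that for every $B\ge B_0$ and every $C_0\in\cC$:
\begin{enumerate}
\item The kernel sequence converges to the symmetric fixed point, with
\[
\|C_\ell-C^*\|_{\max}+\|\Sigma_\ell-\Sigma^*\|_{\max}=O(\alpha^\ell)\qquad\text{as }\ell\to\infty .
\]
The implied constant may depend on the batch.
\item $\dev(C_\ell)\le\delta$ for all $\ell\ge A(1+\Gamma(C_0))$.
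\end{enumerate}
\end{theorem}

\paragraph{Implications.}
The batch size is fixed in this theorem, and the convergence is exact. Since $B_0$ does not depend on $C_0$, the basin of attraction contains all of $\cC$. It includes batches with extreme outliers, arbitrarily close pairs, or arbitrarily fast spectral decay. In particular, there is no other nondegenerate fixed point or periodic orbit. The asymptotic rate is governed by $\kappa'(0)$, the share of the activation's energy in its linear Hermite component.

Some nondegeneracy is necessary. Equal inputs remain equal, and under an odd activation a batch that is symmetric about its mean remains so. For the two most common sigmoidal activations, however, the input dimension need not be as large as the batch.

\begin{corollary}\label{cor:generic}
Let $\phi(x)=\tanh(\gamma x)$ or the logistic sigmoid. If the centered inputs are pairwise linearly independent, then $C_1\in\cC$. Hence, for $B\ge B_0$, the kernel sequence converges to $C^*$ for Lebesgue-almost every batch, in every input dimension at least two.
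\end{corollary}

\subsection{A determinant view of the kernel dynamics}
The proof has two stages. The first applies while the normalizer is random or the variances are unequal.

\begin{proposition}\label{prop:descent}
Let $\phi$ be sigmoidal. For all $Q,\delta>0$ there are $c>0$ and $B_0$ such that, if $B\ge B_0$, $C\in\cC$, $\max_iC_{ii}\le Q$ and $\dev(C)\ge\delta$, then
\[
\Gamma(\K(C))\le\Gamma(C)-c .
\]
\end{proposition}

A small value of $\dev$ does not put $C$ near $C^*$, since it allows a small fraction of the samples to be almost identical. The second stage deals with these samples.

\begin{proposition}\label{prop:end}
Let $\phi$ be sigmoidal, $\alpha\in(\kappa'(0),1)$, $\delta>0$ and $Q\ge8\|\phi\|_\infty^2/v(1)$. There are $\delta'>0$ and $B_0$ such that, if $B\ge B_0$, $C_0\in\cC$, $\max_i(C_0)_{ii}\le Q$ and $\dev(C_0)\le\delta'$, then $\dev(C_\ell)\le\delta$ for all $\ell$, and conclusion~1 of Theorem~\ref{thm:main} holds.
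\end{proposition}

\paragraph{Key insights.}
After conditioning on the top $\sqrt B$ principal components of $h$, the normalizer is nearly constant. The Hermite expansion then bounds $K(C)$ from below by a sum of terms $JCJ^\top$ with nearly diagonal $J$. If these matrices were exactly diagonal, Oppenheim's inequality would show that the determinant is multiplied by at least the product of the factors $\Lambda$ in Corollary~\ref{cor:hermite}. Additive error bounds do not help, because $C$ may be arbitrarily ill-conditioned. We prove a stable form of Oppenheim's inequality whose error does not depend on the conditioning.

It remains to show that the geometric mean of the factors $\Lambda$ exceeds the growth of the trace. This uses the concavity of $\phi$, and the fact that a large preactivation makes the normalizer stochastically larger. In the second stage, \eqref{eq:jh} makes the smallest eigenvalue grow geometrically until it is close to one.

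\section{Extension to rectified activations}\label{sec:relu}
Up to scale, ReLU and leaky ReLU have the form $x+b|x|$ with $0<b\le1$. For ReLU, \citet[Theorem~3.7]{yang} show that $\Sigma^*$ is locally attracting. The global statement is nevertheless false.

\begin{proposition}\label{prop:relu}
Let $\phi(x)=x+b|x|$ with $0<b\le1$. There are $t_0>0$ and $B_0$ with the following property. For $B\ge B_0$, take orthogonal inputs, all of unit length except the first, which is sufficiently long. Then $C_0\in\cC$, but $(C_\ell)_{11}\ge t_0(B-1)>1=C^*_{11}$ for every $\ell$.
\end{proposition}

\paragraph{Implications.}
One sample keeps a constant share of the total variance at every depth. Recentering removes a fixed fraction of the energy of a typical rectified sample, and almost none of the energy of an outlier. Rescaling is too weak to undo this advantage.

\section{Discussion}
For large batches, we have decided global convergence from nondegenerate inputs for each activation named by \citet{yang}. It holds for tanh and sigmoid, and fails for ReLU and leaky ReLU. The Hermite view of the kernel map thus remains effective when the dynamics do not reduce to pairs of inputs.

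Our results have three limitations. The threshold $B_0$ comes from a compactness argument and is not explicit, so small batch sizes remain open. Proposition~\ref{prop:relu} gives counterexamples but does not describe the limit of a typical ReLU batch. Finally, we work at infinite width throughout.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Supplementary lemmas and proofs}\label{sec:proofs}
Except in Section~\ref{sec:proof-relu}, $\phi$ is sigmoidal. Constants may depend on $\phi$ and on the parameters of the statement at hand, but not on $B$ or $C$. The eigenvalues of $C$ are $\lambda_1\ge\lambda_2\ge\cdots$, and $K=K(C)$.

Put $g(t)=\phi(\sqrt t)^2$ and $\psi(x)=\phi(x)^2/x$. The derivative $g'(x^2)=\phi'(x)\phi(x)/x$ is positive, bounded and strictly decreasing in $x^2$. Hence $g$ and $v$ are increasing and strictly concave, and vanish at zero. The functions $\psi'(x)=2g'(x^2)-g(x^2)/x^2$ and $x\psi''(x)=(\phi^2)''(x)-2\psi'(x)$ are bounded.

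Let $c_1=\E\phi'(N)=\E N\phi(N)$. Since $x\phi(x)$ increases and $\phi'(x)$ decreases in $|x|$, Chebyshev's association inequality gives
\begin{equation}\label{eq:rates}
0<v'(1)=\E[N\phi(N)\phi'(N)]\le c_1^2=\kappa'(0)\,v(1).
\end{equation}

\subsection{The Hermite bounds}
\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
Write $w=W^{1/2}\xi$ with $\xi$ standard normal, and condition on $m$. The component $f_k$ of degree $k\ge1$ satisfies $\E\|\nabla_\xi f_k\|^2=k\,\E f_k^2$, and $\nabla_\xi f_k$ has degree $k-1$. Divide by $k$ and sum.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hermite}]
For the first claim, keep only the component of degree zero.

For the second, condition on $m$. If $W_{ii}=0$, use $(f')^2-(f^2/x)'=(f'-f/x)^2\ge0$. Otherwise assume $m_i\ge0$ by symmetry, and let $p$ be the conditional density of $h_i$. The conditional mean of an odd function is its integral against the nonnegative density $p(x)-p(-x)$ on $(0,\infty)$. Cauchy--Schwarz therefore gives
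\[
\E[f(h_i)\mid m]^2\le m_i\,\E[f(h_i)^2/h_i\mid m].
\]
By Gaussian integration by parts,
\[
\Var(f(h_i)\mid m)\ge\E[w_if(h_i)^2/h_i\mid m]=W_{ii}\,\E[(f^2/x)'(h_i)\mid m].
\]
The left side has mean $W_{ii}\Lambda$ by Lemma~\ref{lem:hermite}.

For the third claim, $W_{ii}\Lambda=\E\Var(\phi(h_i)\mid m)=v(q)(1-\kappa_q(\rho))$ and $W_{ii}=q(1-\rho)$. Apply \eqref{eq:jh}.
\end{proof}

A \emph{cutoff} at level $s_0\le\frac12$ is a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near zero and equals one on $[s_0,\infty)$. Given a cutoff, set
\[
\Psi(x,s)=\chi(s)\phi(x/\sqrt s),\qquad F(h)=\Psi(h,S)\in\R^B .
\]
The functions $\Psi_x$, $\Psi_s$, $\sqrt s\,\Psi_s$ and $\Psi_{xs}$ are bounded. Since $K\succeq\E FF^\top$, Lemma~\ref{lem:hermite} applied to each $a^\top F$ gives, for every splitting $h=m+w$,
\begin{equation}\label{eq:kraus}
K\succeq\E\big[(\cR\nabla F)\,W\,(\cR\nabla F)^\top\big],\qquad
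\nabla F=\diag\Psi_x(h,S)+\tfrac2B\Psi_s(h,S)\,h^\top .
\end{equation}

\subsection{Two bounds with loose constants}
The map $\Phi(h)=\sqrt S\,\phi(u)$ has derivative
\[
J(u)=D+\tfrac1B(\phi(u)-Du)u^\top,\qquad D=\diag\phi'(u).
\]

\begin{lemma}\label{lem:jac}
Let $u\perp\one$ and $\|u\|^2=B$. Then
\[
\pdet(GJ(u))\ge\phi'(0)^{-2}\,\avg_i\big(u_i\phi(u_i)\big)\prod_i\phi'(u_i)>0 .
\]
The norm of the inverse of $GJ(u)$ on $\one^\perp$ is bounded by a function of $\|u\|_\infty$ alone.
\end{lemma}

\begin{proof}
On $\one^\perp$, let $T=GDG$, so that $GJ(u)=T\big(I+(T^{-1}G\phi(u)-u)u^\top/B\big)$. Put $p_i=1/\phi'(u_i)\ge1/\phi'(0)$. Then $\pdet T=\avg_ip_i\cdot\prod_i\phi'(u_i)$. The vector $T^{-1}G\phi(u)$ has entries $p_i(\phi(u_i)-c)$, where $c$ makes them sum to zero. So the second factor has determinant
\[
\frac{u^\top T^{-1}G\phi(u)}B
=\frac{\avg_{i,j}p_ip_j(u_i-u_j)(\phi(u_i)-\phi(u_j))}{2\avg_ip_i}
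\ge\frac{\avg_iu_i\phi(u_i)}{\phi'(0)^2\avg_ip_i}.
\]
The inequality uses that every summand is nonnegative and that $u\perp\one$. If $\|u\|_\infty\le r$, then $p_i$ and $\|T^{-1}\|$ are at most $1/\phi'(r)$, and $\avg_iu_i\phi(u_i)\ge\phi(r)/r$. The Sherman--Morrison formula then bounds the inverse.
\end{proof}

\begin{lemma}\label{lem:crude}
There is $A_0\ge0$ such that every $C\in\cC$ has $\K(C)\in\cC$ and
\begin{equation}\label{eq:gap}
\Gamma(\K(C))-\Gamma(C)=\log\mu(C)-\frac1n\log\frac{\pdet(GKG)}{\pdet C}\le\log\mu(C)+A_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varrho^2=h^\top C^+h/n$. The variable $\varrho$ is independent of the direction of $h$, and $\E\varrho^2=1$. Hence $Y(h)=\varrho\,G\phi(u)$ has second moment matrix $GKG$.

We have $Y=(\varrho/\sqrt S)\,G\Phi$, where the scalar factor is homogeneous of degree zero and $\Phi$ of degree one. Multiplying by such a factor multiplies the Jacobian determinant by its $n$th power, because its radial derivative vanishes. So $Y$ has Jacobian determinant $(\varrho/\sqrt S)^n\pdet(GJ(u))>0$ on $\one^\perp\setminus\{0\}$. The induced map on the unit sphere is a local diffeomorphism, hence a covering. It is a bijection because the sphere is simply connected for $n\ge3$. Thus $Y$ is a diffeomorphism of $\one^\perp\setminus\{0\}$. In particular $Y(h)$ has a density, and $\K(C)\in\cC$.

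Gaussians maximize entropy at a given second moment, so a change of variables gives
\[
\log\frac{\pdet(GKG)}{\pdet C}\ge n\,\E\log\frac{\varrho^2}S+2\,\E\log\pdet(GJ(u)).
\]
The first term is nonnegative by Jensen's inequality, since $\E[S/\varrho^2]=\E S=1$. For the second, use Lemma~\ref{lem:jac} with $\sum_i\log\phi'(u_i)\ge-2A_\phi B$ and $\avg_iu_i\phi(u_i)\ge\phi(1)/B$.
\end{proof}

\begin{lemma}\label{lem:anchor}
For every $Q$ there is $A$ with the following property. If $C\in\cC$ and $\max_iC_{ii}\le Q$, there are a matrix $J$ and a diagonal matrix $D_0$ such that
\[
JCJ^\top\preceq AK,\qquad A^{-1}I\preceq D_0\preceq AI,\qquad\|J-D_0\|_F\le A,
\]
and $GJ$ has an inverse on $\one^\perp$ of norm at most $A$.
\end{lemma}

\begin{proof}
Let $\eta\le1/100$ be a constant depending on $Q$, chosen in the first case.

\textit{Case 1: $\lambda_1\le\eta B$.} Fix a cutoff, and take $J=\E\nabla F$ and $D_0=\diag\E\Psi_x(h,S)$. The degree-zero term of \eqref{eq:kraus}, with $m=0$, gives $JCJ^\top\preceq K$. Since $\Var S\le2\eta$, the event $\{|S-1|\le\frac12,\ |h_i|\le2\sqrt Q\}$ has probability at least $\frac12$. Hence $D_0\succeq c(Q)I$. The difference $J-D_0=\frac2B\E[\Psi_sh^\top]$ has Frobenius norm $O(1)$ and operator norm $O(\sqrt{\lambda_1/B})$, by Cauchy--Schwarz. Choose $\eta$ so that the latter is at most $c(Q)/2$.

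\textit{Case 2: $\lambda_1>\eta B$.} Let $u^*$ be a top eigenvector with $\|u^*\|^2=B$. Then $u^*u^{*\top}\preceq C/\eta$, and in particular $\|u^*\|_\infty^2\le Q/\eta$. For a constant $r$, let $\tilde u$ be the vector $h+ru^*$ rescaled to length $\sqrt B$. Take $J=\E J(\tilde u)$ and $D_0=\diag\E\phi'(\tilde u)$. The function $\phi(x)-x\phi'(x)$ is bounded and Lipschitz, so $\|J-D_0\|_F=O(1)$.

We can write $\tilde u=(u^*+h/r)/s$ with $|s-1|\le\sqrt S/r$. As $r\to\infty$, we get $\tilde u_i-u_i^*\to0$ in probability and $\E\|\tilde u-u^*\|^2/B\le4/r^2\to0$, uniformly in $i$, $B$ and $C$. Hence $\|J-J(u^*)\|$ and $\|D_0-\diag\phi'(u^*)\|$ tend to zero uniformly. By Lemma~\ref{lem:jac}, a large $r=r(Q)$ gives the bounds on $D_0$ and on the inverse.

Let $L$ be the density of $\mathcal N(ru^*,C)$ with respect to $\mathcal N(0,C)$. Then $\E L^6=e^{15r^2B/\lambda_1}\le e^{15r^2/\eta}$. Gaussian integration by parts and a change of measure give, for all vectors $a,y$,
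\[
a^\top JCy=\E\big[a^\top\Phi(h+ru^*)\;y^\top h\big]=\E\big[a^\top\phi(u)\,\sqrt S\,L\;y^\top(h-ru^*)\big].
\]
By H\"older's inequality with exponents $2,6,6,6$, this is $O\big((a^\top Ka)^{1/2}(y^\top Cy)^{1/2}\big)$. Take $y=J^\top a$.
\end{proof}

\subsection{A stable form of Oppenheim's inequality}
When $J_a=D_a$, the next lemma reduces to Oppenheim's inequality. The proof uses a tensor blow-up, as in operator scaling \citep{garg}, and the argument of \citet{kahan} for nearly Hermitian matrices.

\begin{lemma}\label{lem:opp}
For every $A\ge1$ and $\epsilon>0$ there is $\delta>0$ such that the following holds for all $B$. Let $P,P'\succ0$ and $J_0,\dots,J_r$ be real $B\times B$ matrices, and let $D_0,\dots,D_r$ be real and diagonal. Suppose that
\[
\sum_{a\ge1}J_aPJ_a^\top\preceq P',\qquad\sum_{a\ge1}D_a^2=\diag(\Lambda_i)\preceq AI,\qquad\sum_{a\ge0}\|J_a-D_a\|_F^2\le\delta B,
\]
and that $J_0PJ_0^\top\preceq AP'$, $\|J_0^{-1}\|\le A$ and $A^{-1}I\preceq D_0\preceq AI$. Then
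\[
\frac1B\log\frac{\det P'}{\det P}\ge\avg_i\log\Lambda_i-\epsilon .
\]
\end{lemma}

\begin{proof}
Take traceless Hermitian $p\times p$ matrices $\gamma_1,\dots,\gamma_r$ with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}I$, for example tensor products of Pauli matrices. Put $\mathcal J=\sum_{a\ge1}J_a\otimes\gamma_a$ and $\mathcal D=\sum_{a\ge1}D_a\otimes\gamma_a$. Then
\[
\mathcal D^2=\diag(\Lambda_i)\otimes I,\qquad\|\mathcal J-\mathcal D\|_F^2\le\delta Bp .
\]

For a complex $z$ with $|z|=t$, let $Z=\mathcal J+zJ_0\otimes I$. View $Z(P\otimes I)Z^*$ as a $p\times p$ array of $B\times B$ blocks. The average of its diagonal blocks is
\[
\sum_{a\ge1}J_aPJ_a^\top+t^2J_0PJ_0^\top\preceq(1+At^2)P' .
\]
The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality), and $\log\det$ is concave. Therefore
\begin{equation}\label{eq:blow}
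\log\frac{\det P'}{\det P}\ge\frac2p\log|\det Z|-ABt^2 .
\end{equation}

Write $\det Z=(\det J_0)^p\det(X+zI)$ with $X=(J_0^{-1}\otimes I)\mathcal J$. The matrix $H=(D_0^{-1}\otimes I)\mathcal D$ is Hermitian. Its singular values are $\sqrt{\Lambda_i}/(D_0)_{ii}$, each repeated $p$ times. Since $\|J_0^{-1}-D_0^{-1}\|_F\le A^2\sqrt{\delta B}$, we have $\|X-H\|_F\le2A^{5/2}\sqrt{\delta Bp}$.

In a Schur basis, $X=M+U$ with $M$ diagonal and $U$ strictly upper triangular. Then
\[
\sqrt2\,\|U\|_F\le\|X-X^*\|_F\le2\|X-H\|_F,
\]
so $\|M-H\|_F\le3\|X-H\|_F$. By Mirsky's theorem, the $\ell^2$ distance between the ordered singular values of two matrices is at most their Frobenius distance \citep{horn}. By Jensen's formula, the mean of $\log|\det(X+zI)|$ over $|z|=t$ equals $\sum_j\log\max(|M_{jj}|,t)$. The function $\log\max(\cdot,t)$ is $1/t$-Lipschitz, so some $z$ on this circle satisfies
\[
\frac1p\log|\det(X+zI)|\ge\frac12\sum_i\log\Lambda_i-\log\det D_0-6A^{5/2}\sqrt\delta\,B/t .
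\]

Finally, $\log|\det(D_0J_0^{-1})|$ is at most the sum of the singular values of $D_0J_0^{-1}-I$, which is at most $A\sqrt\delta\,B$. Substituting into \eqref{eq:blow} gives the claim with error $At^2+12A^{5/2}\sqrt\delta/t+2A\sqrt\delta$. Choose $t$ small, and then $\delta$.
\end{proof}

\subsection{The inequality for one sample}
For $C\in\cC$, with $N$ independent of $h$, define
\begin{gather*}
M(z)=\E e^{-zS/2}=\prod_k(1+z\lambda_k/B)^{-1/2},\qquad
\tau_i(z)=\frac{[C(I+zC/B)^{-1}]_{ii}}{C_{ii}},\\
L_i=\E\frac{\psi'(u_i)}S,\qquad V=\E g(N^2/S),\qquad
\Delta_i=\log\frac{L_i}V-\frac{K_{ii}}V+C_{ii}.
\end{gather*}
The function $M$ is integrable because $C$ has rank at least three, and $M(z)\ge e^{-z/2}$ by Jensen's inequality. The proof below shows that $L_i>0$. Since $\avg_iC_{ii}=1$, $\mu(C)\le\avg_iK_{ii}$ and $t-1\ge\log t$, we have
\begin{equation}\label{eq:avg}
\avg_i\log L_i\ge\log\mu(C)+\avg_i\Delta_i .
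\end{equation}

\begin{lemma}\label{lem:scalar}
We have $\Delta_i\ge0$. Moreover, suppose that $C_{ii}\le Q$ and $M(z)\le(1+\eta z)^{-3/2}$ for all $z\ge0$. Then $|\log L_i|$ is bounded in terms of $Q$ and $\eta$. For every $\epsilon>0$ there is $c=c(Q,\eta,\epsilon)>0$ such that $\Delta_i\le c$ implies $|C_{ii}-1|+1-\tau_i(1)\le\epsilon$.
\end{lemma}

\begin{proof}
Put $q=C_{ii}>0$, $X=h_i/\sqrt q$ and $\tau=\tau_i$. In an eigenbasis, $\tau(z)=\sum_k\pi_k/(1+z\lambda_k/B)$ for some probability vector $\pi$. Hence $\tau$ is nonincreasing, and
\begin{equation}\label{eq:tau}
\frac1{1+z}\le\tau\le1,\qquad z\tau\le\frac Bq,\qquad(z\tau)'=\sum_k\frac{\pi_k}{(1+z\lambda_k/B)^2}\ge\tau^2 .
\end{equation}

\textit{Integral representation.} We combine the Laplace method of \citet{yang} with the polar-coordinate device of \citet{craig}. The function
\[
\omega(t)=\frac2\pi\int_0^{\pi/2}\sin^2\theta\;g'(t\sin^2\theta)\,d\theta
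\]
is continuous, positive, bounded and strictly decreasing. For $r\ge0$, define the following integrals over $z\in(0,\infty)$:
\[
\mathsf L(r)=\int M\,\omega(rz\tau)\,dz,\qquad
\mathsf A(r)=\int M\,\tau\,\omega(rz\tau)\,dz,\qquad
\mathsf V(r)=\int M\,\omega(rz)\,dz .
\]
We claim that
\begin{equation}\label{eq:laplace}
L_i=\mathsf L(q),\qquad\E g(rX^2/S)=r\mathsf A(r),\qquad\E g(rN^2/S)=r\mathsf V(r).
\end{equation}
The first two identities are linear in $g$. For $g(t)=t^k$ with $k\ge1$, we have $\omega(t)=\frac{(2k-1)!!}{2^k(k-1)!}t^{k-1}$ and $\psi'(x)=(2k-1)x^{2k-2}$. Both identities then follow from
\[
S^{-k}=\frac1{2^k(k-1)!}\int z^{k-1}e^{-zS/2}\,dz,
\]
because $X$ is $\mathcal N(0,\tau(z))$ under the measure tilted by $e^{-zS/2}/M(z)$. As $X^2/S$ and $z\tau$ are at most $B/q$, the general case follows by approximating $g'$ uniformly by polynomials on a compact interval.

For the third identity, condition on $S$. Write $N^2=Z\sin^2\theta$, where $Z$ is exponential with mean two and $\theta$ is independent and uniform. Use $\E g(cZ)=2c\,\E g'(cZ)$ and substitute $Z=zS$.

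\textit{Three inequalities.} We next show that
\begin{equation}\label{eq:three}
\mathsf L\ge\mathsf V,\qquad\mathsf L\mathsf V\ge\mathsf A^2,\qquad\mathsf A(2)\le\mathsf V(1).
\end{equation}
The first holds because $\tau\le1$. For the second, change variables from $z$ to $z\tau(z)$ and use \eqref{eq:tau}:
\[
\mathsf V(r)\ge\int M(z\tau)\,\omega(rz\tau)\,(z\tau)'\,dz\ge\int M(z)\,\tau^2\,\omega(rz\tau)\,dz .
\]
Then apply Cauchy--Schwarz.

For the third, write $h=Xe+h'$, where $e$ is a fixed vector and $h'$ is a centered Gaussian independent of $X$. By the theorem of \citet{anderson}, the probability that $xe+h'$ lies in a given centered ball is nonincreasing in $|x|$. Using conditional quantiles, we may therefore write $S=\sigma(X^2,U)$, with $U$ uniform and independent of $X$, and $\sigma$ nondecreasing in its first argument.

Let $a,b$ be independent copies of $X^2$, independent of $U$, and put $\sigma_a=\sigma(a,U)$ and $\sigma_b=\sigma(b,U)$. Monotonicity gives $a/\sigma_a+b/\sigma_b\le a/\sigma_b+b/\sigma_a$. Since $g$ is concave, increasing and subadditive,
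\[
\tfrac12g(2a/\sigma_a)+\tfrac12g(2b/\sigma_b)\le g(a/\sigma_a+b/\sigma_b)\le g(a/\sigma_b)+g(b/\sigma_a).
\]
Taking expectations gives $2\mathsf A(2)\le2\mathsf V(1)$.

\textit{Nonnegativity.} The functions $\mathsf A$ and $\mathsf V$ are strictly decreasing, while $r\mathsf A(r)$ and $r\mathsf V(r)$ are nondecreasing by \eqref{eq:laplace}. Note that $V=\mathsf V(1)$, and set
\[
x=q\mathsf A(q)/V,\qquad y=q\mathsf L(q)/V,\qquad s=q\mathsf V(q)/V,\qquad H(t)=t-\log t .
\]
Then $\Delta_i=H(q)+\log y-x$. The number $s$ lies between $1$ and $q$, and differs from $q$ unless $q=1$. So $H(q)\ge H(s)$, with equality only for $q=1$. By \eqref{eq:three}, $y\ge\max(s,x^2/s)\ge x$. Also by \eqref{eq:three}, $x\le2$ if $q\le2$, and $x<q$ if $q>2$. There are three cases.
\begin{itemize}
\item If $x\le s$, then $y\ge s$ gives $\Delta_i\ge H(q)-H(s)+(s-x)$.
\item If $s<x\le2$, then $y\ge x^2/s$ gives $\Delta_i\ge H(q)-H(s)+\int_s^x(2/t-1)\,dt>0$.
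\item If $x>2$, then $2<x<q$, and $y\ge x$ gives $\Delta_i\ge H(q)-H(x)>0$.
\end{itemize}
Thus $\Delta_i\ge0$. Equality forces $q=s=x=y=1$. Then $\mathsf L(1)=\mathsf A(1)$, so $\tau=1$ almost everywhere, and $\tau(1)=1$ by monotonicity.

\textit{Uniformity.} Under the additional hypotheses,
\[
\int e^{-z/2}\omega(Qz)\,dz\le L_i\le\omega(0)\int(1+\eta z)^{-3/2}dz .
\]
Suppose that $\Delta_i\to0$ along a sequence of instances with $|q-1|+1-\tau(1)>\epsilon$. By Helly's selection theorem we may assume that $q$, $M$ and $\tau$ converge pointwise. By dominated convergence, $\mathsf L,\mathsf A,\mathsf V$ converge, also along convergent arguments, to the integrals formed from the limits.

The limits satisfy \eqref{eq:three}, and $r\mathsf A$ and $r\mathsf V$ remain nondecreasing. The functions $\mathsf A$ and $\mathsf V$ remain strictly decreasing, since the limiting $M$ and $\tau$ are positive. If the limiting $q$ is positive, the preceding step gives $q=\tau(1)=1$, a contradiction. If it is zero, then $\Delta_i\to\log(\mathsf V(0)/\mathsf V(1))>0$, again a contradiction.
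\end{proof}

\subsection{Descent of the isometry gap}
\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Suppose the claim fails. Then there is a sequence of instances with $B\to\infty$, $\max_iC_{ii}\le Q$, $\dev(C)\ge\delta$ and
\begin{equation}\label{eq:contra}
\Gamma(\K(C))-\Gamma(C)\ge-o(1).
\end{equation}

Fix a cutoff $\chi$ at level $s_0$. Let $\Pi$ project onto the top $k=\lceil\sqrt B\rceil$ eigenvectors of $C$. Split $h$ with $m=\Pi h$, so that $W=(I-\Pi)C(I-\Pi)$. For $\bar S=\E[S\mid m]$, we have
\[
\E(S-\bar S)^2=2\sum_{j>k}\lambda_j^2/B^2\le2/k .
\]
Define the random matrices
\[
\mathbf J=G(\cR\nabla F)(I-\Pi)G,\qquad\mathbf D=\diag\cR\Psi_x(h,\bar S),
\]
and let $\Lambda_i=\E\mathbf D_{ii}^2=O(1)$. By \eqref{eq:kraus}, $\E\,\mathbf JC\mathbf J^\top\preceq GKG$. Since $\cR$ is a contraction,
\[
\E\|\mathbf J-\mathbf D\|_F^2=O(B/k+k+1)=o(B).
\]
The term $B/k$ comes from replacing $S$ by $\bar S$, and the term $k$ from $\Pi$. The last term comes from $G$ and from the rank-one part of $\nabla F$.

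Expand the entries of $\mathbf J$ and $\mathbf D$ in an orthonormal basis of their finite-dimensional span in $L^2$, and call the coefficient matrices $J_a$ and $D_a$, $a\ge1$. Take $J$ and $D_0$ from Lemma~\ref{lem:anchor}. Then Lemma~\ref{lem:opp} applies with
\[
P=C+(I-G),\qquad P'=GKG+(I-G),\qquad J_0=GJG+(I-G),
\]
and yields
\begin{equation}\label{eq:det}
\frac1B\log\frac{\pdet(GKG)}{\pdet C}\ge\avg_i\log\Lambda_i-o(1).
\end{equation}
This holds for every fixed cutoff. After passing to a subsequence, one of two cases occurs.

\textit{Case 1: $\sum_{j\ge3}\lambda_j/B\to0$.} Apply Corollary~\ref{cor:hermite}(1) to $f=\Psi(\cdot,\bar S)$. Then use Jensen's inequality under the measure tilted by $\chi(\bar S)^2/\bar S$. Since $\log\phi'(x)\ge-A_\phi(1+x^2)$ and $\avg_i\E[h_i^2\mid m]=\bar S$, we obtain
\[
\avg_i\log\Lambda_i\ge\log\E[\chi(\bar S)^2/\bar S]-4A_\phi .
\]
Along a further subsequence, $\bar S$ converges in law to $aN_1^2+(1-a)N_2^2$ for independent standard normals $N_1,N_2$. The reciprocal of this variable has infinite mean. So the limit of the right side is as large as we wish if $s_0$ is small. As $\mu(C)\le\|\phi\|_\infty^2$, equations \eqref{eq:gap} and \eqref{eq:det} contradict \eqref{eq:contra}.

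\textit{Case 2: $\sum_{j\ge3}\lambda_j\ge3\eta B$ for some $\eta>0$.} Group the eigenvalues by index modulo three. Each group has sum at least $\eta B$, so $M(z)\le(1+\eta z)^{-3/2}$. Hence $\E S^{-5/4}$, a constant multiple of $\int z^{1/4}M(z)\,dz$, is bounded. The function $\chi(s)^2\psi'(x/\sqrt s)/s$ is Lipschitz in $s$, uniformly in $x$. Corollary~\ref{cor:hermite}(2) therefore gives, uniformly in $i$,
\[
\Lambda_i\ge\E\frac{\chi(\bar S)^2\psi'(h_i/\sqrt{\bar S})}{\bar S}
=\E\frac{\chi(S)^2\psi'(u_i)}S+o(1)\ge L_i-O(s_0^{1/4})-o(1).
\]
By Lemma~\ref{lem:scalar}, $\log L_i$ is bounded. Let $B\to\infty$ and then $s_0\to0$. Equations \eqref{eq:gap}, \eqref{eq:avg} and \eqref{eq:det} give
\[
\Gamma(\K(C))-\Gamma(C)\le-\avg_i\Delta_i+o(1).
\]
By \eqref{eq:contra}, $\avg_i\Delta_i\to0$. Lemma~\ref{lem:scalar} and Markov's inequality now imply that $\avg_i|C_{ii}-1|\to0$ and $\avg_iC_{ii}(1-\tau_i(1))\to0$. But
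\[
\avg_iC_{ii}(1-\tau_i(1))=\sum_j\frac{(\lambda_j/B)^2}{1+\lambda_j/B}\ge\frac12\avg_{i,j}C_{ij}^2 .
\]
Thus $\dev(C)\to0$, a contradiction.
\end{proof}

\subsection{From approximate orthogonality to convergence}
Write $\operatorname{rms}$ for the root mean square of the entries of a vector or matrix. Let $\beta_{ij}=c_1^2$ for $i\ne j$, and $\beta_{ii}=v'(1)$. By \eqref{eq:rates}, $0<\beta_{ij}\le\kappa'(0)v(1)$.

\begin{lemma}\label{lem:lin}
For every $\epsilon>0$ there is $\eta>0$ such that the following holds for all $B$ and all $i,j$. Let $C$ and $C+E$ be positive semidefinite with trace $B$ and $\operatorname{rms}$ at most $\eta$. Suppose their entries at $(i,i)$, $(j,j)$ and $(i,j)$ are within $\eta$ of those of $I$. Then
\[
|K(C+E)_{ij}-K(C)_{ij}-\beta_{ij}E_{ij}|\le\epsilon\max\big\{|E_{ii}|,|E_{jj}|,|E_{ij}|,\operatorname{rms}E_{i\cdot},\operatorname{rms}E_{j\cdot},\operatorname{rms}E\big\}.
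\]
\end{lemma}

\begin{proof}
The hypotheses hold along the segment $C+tE$. On it, $\Var S\le2\eta^2$ and $\lambda_1\le\eta B$. By concavity of the logarithm, $\E e^{-zS/2}\le(1+\eta z)^{-1/(2\eta)}$. So $\E S^{-8}$ is bounded for small $\eta$.

Let $\Theta(x,y,s)=\phi(x/\sqrt s)\phi(y/\sqrt s)$. Its derivatives up to order two are $O(1+s^{-2})$. Gaussian interpolation, together with $\tr E=0$, gives
\begin{align*}
\frac d{dt}K(C+tE)_{ij}=\E\Big[&\tfrac12\Theta_{xx}E_{ii}+\Theta_{xy}E_{ij}+\tfrac12\Theta_{yy}E_{jj}\\
&+\tfrac2B\Theta_{xs}(Eh)_i+\tfrac2B\Theta_{ys}(Eh)_j+\tfrac2{B^2}\Theta_{ss}\,h^\top Eh\Big],
\end{align*}
with derivatives evaluated at $(h_i,h_j,S)$. The singularity at $S=0$ is handled by a cutoff and dominated convergence. The second line is negligible by Cauchy--Schwarz, because
\[
\E(Eh)_i^2\le\eta B^2(\operatorname{rms}E_{i\cdot})^2,\qquad\E(h^\top Eh)^2\le3\eta^2B^4(\operatorname{rms}E)^2 .
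\]

As $\eta\to0$, the triple $(h_i,h_j,S)$ tends in law to $(N_1,N_2,1)$ if $i\ne j$, and to $(N,N,1)$ if $i=j$. The integrands are uniformly integrable. For $i\ne j$, the coefficients in the first line tend to $0$, $c_1^2$ and $0$. For $i=j$, their sum tends to $\E[\phi\phi''+(\phi')^2](N)=v'(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:end}]
\textit{Step 1: a neighborhood of contraction.} Let $C=C^*+E\in\cC$ and $\sigma=\|E\|_{\max}\le\epsilon_0$. In this step, $o(1)$ is small when $\epsilon_0$ and $1/B$ are small. By Lemma~\ref{lem:lin}, entrywise,
\begin{equation}\label{eq:local}
K(C)-K(C^*)=c_1^2E+(v'(1)-c_1^2)\diag(E_{ii})+o(1)\sigma .
\end{equation}
Multiplying by $G$ on both sides fixes $E$, changes the diagonal term by $O(\sigma/B)$ entrywise, and enlarges the error by a factor of at most four. Since $\tr E=0$, we get $\mu(C)=\mu(C^*)+o(1)\sigma$. Also $\mu(C^*)=v(1)+o(1)$. Hence
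\[
\|\K(C)-C^*\|_{\max}\le(\kappa'(0)+o(1))\,\sigma .
\]
Fix $\epsilon_0<1$ so that this factor is at most $\alpha$ for all large $B$. By \eqref{eq:local}, conclusion~1 of Theorem~\ref{thm:main} holds for any orbit that enters this neighborhood. Put $\epsilon=\epsilon_0/4$.

\textit{Step 2: most pairs stay nearly orthogonal.} From now on $\eta$ is a small parameter, $\delta'=\eta^6$, and $B$ is large in terms of $\eta$. Asymptotic notation refers to $\eta\to0$.

Let $\mathcal I$ be the set of $i$ with $|(C_0)_{ii}-1|+\avg_j(C_0)_{ij}^2\le\eta^4$. Call $(i,j)\in\mathcal I^2$ \emph{good} if $|(C_0)_{ij}-\delta_{ij}|\le\eta$. By Markov's inequality, at most $\eta^2B$ indices lie outside $\mathcal I$. Each row in $\mathcal I$ contains at most $2\eta^2B$ pairs that are not good. We show that $\K$ preserves the property
\begin{equation}\label{eq:inv}
\max_iC_{ii}\le Q,\qquad|C_{ij}-\delta_{ij}|\le\eta\ \text{ for all good }(i,j).
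\end{equation}

Under \eqref{eq:inv}, the matrices $C$ and $C-I$, and the rows of $C-I$ indexed by $\mathcal I$, have $\operatorname{rms}$ of order $\eta$. By sign symmetry, $K(I)$ is a multiple of $I$, and the multiple tends to $v(1)$ as $B\to\infty$. Lemma~\ref{lem:lin}, applied between $I$ and $C$, gives for good pairs
\[
K_{ij}=v(1)\delta_{ij}+\beta_{ij}(C_{ij}-\delta_{ij})+o(\eta).
\]
Pairs that are not good contribute $O(\eta^2)$ to the following averages. Using $C\one=0$ and $\tr C=B$, we obtain
\begin{equation}\label{eq:means}
\avg_jK_{ij}=o(\eta)\ \ (i\in\mathcal I),\qquad\avg_{i,j}K_{ij}=o(\eta),\qquad\mu(C)=v(1)+o(\eta).
\end{equation}
So $|\K(C)_{ij}-\delta_{ij}|\le\kappa'(0)\eta+o(\eta)\le\eta$ for good pairs. Also $\K(C)_{ii}\le4\|\phi\|_\infty^2/\mu(C)\le Q$ for all $i$. Thus \eqref{eq:inv} holds at every layer. In particular, $\dev(C_\ell)=O(\eta)\le\delta$ and $\Var S=O(\eta^2)$.

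\textit{Step 3: the largest variance.} Since $S\to1$ in probability, $K_{ii}=v(C_{ii})+o(1)$ uniformly over all $i$. By \eqref{eq:means}, the $L^2$ norm of $\avg_j\phi(u_j)$ is $o(1)$. Concavity of $v$ then gives
\[
\K(C)_{ii}\le\frac{v(C_{ii})}{v(1)}+o(1)\le1+\frac{v'(1)}{v(1)}(C_{ii}-1)+o(1).
\]
By \eqref{eq:rates}, $\max_i(C_\ell)_{ii}\le1+o(1)$ for all large $\ell$.

\textit{Step 4: the smallest eigenvalue.} Let $C=C_\ell$ for such an $\ell$, and suppose $C\succeq\lambda G$ with $0<\lambda\le1-\epsilon$. Split $h$ with $W=\lambda G$, and fix a cutoff. For a unit vector $a\perp\one$, \eqref{eq:kraus} gives $a^\top Ka\ge\lambda\,\E\|\cR G\nabla F^\top a\|^2$. Writing $\circ$ for the entrywise product,
\[
G\nabla F^\top a-a\circ\phi'(h)=G\big[a\circ(\Psi_x(h,S)-\phi'(h))\big]+\tfrac2B\big(a^\top\Psi_s\big)h-\tfrac1B\big(a^\top(\phi'(h)-c_1\one)\big)\one .
\]
The first term has mean square $O(\Var S)=o(1)$. The mean squares of the other two are at most
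\[
4\operatorname{rms}\E\big[S\,\Psi_s\Psi_s^\top\big]\qquad\text{and}\qquad\operatorname{rms}\E\big[(\phi'(h)-c_1\one)(\phi'(h)-c_1\one)^\top\big].
\]
Both matrices have bounded entries. Their entries are $o(1)$ at good off-diagonal pairs, because $\Psi_s(N,1)=-N\phi'(N)/2$ and $\phi'(N)-c_1$ have mean zero. So both bounds are $o(1)$. Since $\cR$ is a contraction,
\[
a^\top Ka\ge\lambda\Big(\min_i\E(\cR\phi'(h_i))^2-o(1)\Big).
\]
The term $o(1)$ does not depend on $\lambda$.

Apply Corollary~\ref{cor:hermite}(3) with $q=C_{ii}\le1+o(1)$. If $q\le1-\epsilon/2$, strict concavity gives $v(q)/q\ge(1+3c)v(1)$ for some $c=c(\epsilon)>0$. Otherwise $\rho\ge\epsilon/2$, the quantity $1-\kappa_q'(0)$ is bounded below, and $v(q)/q\ge v(1)-o(1)$. After decreasing $c$, in both cases $\E(\cR\phi'(h_i))^2\ge(1+2c)v(1)$ for small $\eta$. By \eqref{eq:means},
\[
\K(C)\succeq(1+c)\lambda G .
\]

By Lemma~\ref{lem:crude}, every $C_\ell$ is nondegenerate. Iterating the last bound gives $C_\ell\succeq(1-\epsilon)G$ for some $\ell$, at which also $\max_i(C_\ell)_{ii}\le1+\epsilon$. The positive semidefinite matrix $C_\ell-(1-\epsilon)G$ has diagonal entries at most $2\epsilon+1/B$, and this bounds all its entries. Therefore $\|C_\ell-C^*\|_{\max}\le3\epsilon+2/n\le\epsilon_0$, and Step~1 applies.
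\end{proof}

\subsection{The main theorem and its corollary}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_1=A_0+1+\max(0,\log\|\phi\|_\infty^2)$. Choose $0<\mu_0\le v(1)/2$ with $\log\mu_0+A_0\le-A_1-1$, and set $Q=4\|\phi\|_\infty^2/\mu_0$. Call $C$ \emph{bounded} if $\max_iC_{ii}\le Q$. Let $\tilde\Gamma(C)$ equal $\Gamma(C)$ if $C$ is bounded, and $\Gamma(C)+A_1$ otherwise. Take $\delta'$ from Proposition~\ref{prop:end}, and take $c$ from Proposition~\ref{prop:descent} applied with $Q$ and $\delta'$.
\begin{itemize}
\item If $\K(C)$ is not bounded, then $\mu(C)<\mu_0$. By Lemma~\ref{lem:crude}, $\tilde\Gamma$ decreases by at least one.
\item If $\K(C)$ is bounded and $C$ is not, then $\Gamma$ increases by at most $A_1-1$, by Lemma~\ref{lem:crude}. Again $\tilde\Gamma$ decreases by at least one.
\item If both are bounded and $\dev(C)\ge\delta'$, then $\tilde\Gamma$ decreases by at least $c$.
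\end{itemize}
Since $\tilde\Gamma\ge0$, the orbit reaches a bounded $C_\ell\in\cC$ with $\dev(C_\ell)<\delta'$ within $1+(\Gamma(C_0)+A_1)/\min(c,1)$ layers. Proposition~\ref{prop:end}, applied from that layer, gives both conclusions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
It suffices to show that $K(C_0)\succ0$ for $\phi(x)=\tanh(\gamma x)$. The vector $u$ has full support on the sphere of radius $\sqrt B$ in the range of $C_0$. The coordinate functionals are pairwise linearly independent on this range, and hence on a generic plane in it. On the corresponding circle we can write $u_j=b_jz+\bar b_j/z$ with $|z|=1$, where $b_j\ne0$ and $b_j/b_k\notin\R$ for $j\ne k$.

If $a^\top K(C_0)a=0$, then $\sum_ja_j\tanh(\gamma u_j)$ vanishes on the circle. It therefore vanishes as a meromorphic function of $z\ne0$. The $j$th hyperbolic tangent has poles of arbitrarily large modulus, and their directions approach those of $\pm\mathrm i/b_j$. These directions differ for different $j$, so the poles cannot cancel. Hence $a=0$.
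\end{proof}

\subsection{Rectified activations}\label{sec:proof-relu}
\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Let $e$ be the first column of $G$, scaled to unit length. The centered covariances of trace $B$ that are invariant under permutations of the last $B-1$ samples are
\[
C(t)=tB\,ee^\top+\frac{(1-t)B}{B-2}(G-ee^\top),\qquad t\in[0,1].
\]
They satisfy $C(t)_{11}=t(B-1)$. By symmetry, $\K(C(t))=C(T_B(t))$ with $T_B(t)=e^\top Ke/(B\mu)$. The batches in the statement have $C_0=C(t)$ with $0<t<1$, and $t\to1$ as the first input gets longer.

Since $u$ has a symmetric law and $\avg_i\phi(u_i)=b\avg_i|u_i|\in[0,1]$,
\[
\frac{e^\top Ke}B=(1+b^2)\frac{\E u_1^2}B+O(B^{-1/2}),\qquad\mu=1+b^2-b^2\,\E(\avg_i|u_i|)^2 .
\]
Let $B\to\infty$, and let the parameter converge to $t\in(0,1]$. By the law of large numbers, $(h_1^2/B,\ S,\ \avg_i|h_i|)$ converges in law to
\[
\big(tN^2,\ tN^2+1-t,\ \sqrt{2(1-t)/\pi}\big).
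\]
Both $u_1^2/B$ and $\avg_i|u_i|$ are bounded by one. Hence $T_B$ converges, uniformly on compact subsets of $(0,1]$, to
\[
T(t)=\frac{r(t)}{1-\theta(1-r(t))},\qquad r(t)=\E\frac{tN^2}{tN^2+1-t},\qquad\theta=\frac{2b^2}{\pi(1+b^2)} .
\]
The function $T$ is increasing, and $T(t)/t\to1/(1-\theta)>1$ as $t\to0$. Choose $t_0>0$ with $T(t_0)>t_0$. For all large $B$, the map $T_B$ sends $[t_0,1]$ into itself, which proves the claim.
\end{proof}

\end{document}
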